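\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{amsfonts}

\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}_0}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\ends}{end}

\theoremstyle{plain}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}[corollary]{Lemma}
\newtheorem{proposition}[corollary]{Proposition}
\newtheorem{remark}[corollary]{Remark}
\newtheorem{theorem}[corollary]{Theorem}
\numberwithin{equation}{section}

\begin{document}
\title[Stability of the Slepian dictionary]{A double-logarithmic law for the stability of the critical Slepian dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the stability of the dictionary of modulated Slepian sequences that is used in the compressive acquisition of multi-band signals. Suppose that there are $M$ bands and $N=KM$ samples, so that the critical number of sequences per band is $K=2NW$. We show that the critical dictionary is a basis with condition number of exact order $\min\{M,\log\log K\}$, and we compute its asymptotics as $K,M\to\infty$. When the bands are numerous, the condition number is $(8/\pi^2+o(1))\log\log K$. We also find the exact order when sequences are removed or added: uniform stability sets in precisely when their number is changed by a multiple of $\log K$. The same results hold for the shifts of prolate spheroidal wave functions in the Paley--Wiener space.
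\end{abstract}

\maketitle

\section{Introduction}

Davenport and Wakin \cite{DW} proposed to represent sampled multi-band signals by modulating the first few \emph{discrete prolate spheroidal sequences} \cite{Sl78} to each of the possible bands. Such a dictionary has to approximate the signals well, and it has to determine their coefficients stably. The first requirement favors many sequences per band and the second favors few. They meet at the \emph{critical number} $2NW$, where the dictionary has exactly as many atoms as there are samples.

Abreu and Romero \cite{AR} proved that the critical dictionary approximates well in the mean squared sense. In their outlook they pointed to the frame properties of such systems, considered by Hogan and Lakey \cite{HL}, as a reason to look for finer information on the joint behavior of the Slepian functions.

This article settles the stability question for the square dictionary. It is not uniformly stable, but it fails to be so only by an \emph{iterated logarithm}. We find the sharp constant in this law, and the number of sequences that must be removed or added to restore uniform stability.

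\section{The dictionary of modulated Slepian sequences}
\label{sec_dict}

Let $M\geq2$ and $K\geq1$ be integers, and set
\[
N=KM,\qquad W=\frac1{2M},\qquad\text{so that } K=2NW.
\]
The Slepian sequences $v^{(0)},\ldots,v^{(N-1)}\in\R^N$ are the normalized eigenvectors of the matrix $\big(\sin 2\pi W(n-n')/\pi(n-n')\big)_{n,n'=0}^{N-1}$, with eigenvalues $1>\lambda_0>\lambda_1>\cdots>0$. For an integer $m$, the dictionary with $K+m$ sequences per band is
\begin{equation}
\label{eq_dict}
\mathcal{D}_m=\big\{e^{-2\pi i l(\cdot)/M}\,v^{(j)}:\ 0\leq j<K+m,\ 0\leq l<M\big\}\subseteq\mathbb{C}^N.
\end{equation}

We also allow $M=\infty$. In that case $v^{(j)}\in L^2[0,K]$ and $\lambda_j$ are the normalized eigenfunctions and the eigenvalues of the kernel $\sin\pi(t-t')/\pi(t-t')$ on $[0,K]$, see \cite{SP}, and $\mathcal D_m$ consists of the functions $e^{-2\pi i lt}v^{(j)}(t)$ with $j<K+m$ and $l\in\mathbb Z$. The Fourier transform turns this into a system of shifts of prolate spheroidal wave functions in a Paley--Wiener space, as in \cite{HL}.

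Let $\Psi_m$ be the synthesis operator of $\mathcal D_m$ and $B_m=\norm{\Psi_m}^2$. Let $A_m$ be the bottom of the spectrum of $\Psi_m^*\Psi_m$ if $m\leq0$ (the lower Riesz bound), and of $\Psi_m\Psi_m^*$ if $m\geq0$ (the lower frame bound). The two definitions agree for $m=0$. The \emph{condition number} is
\[
\kappa_m=\sqrt{B_m/A_m}.
\]

Davenport and Wakin \cite[Section 5]{DW} showed that the dictionary is almost orthonormal, for fixed $W$ and large $N$, if a fixed proportion of the $K$ sequences is discarded. With the eigenvalue bounds of \cite{KRD}, far fewer need to be discarded. Arguments of this kind require the last retained eigenvalue to be close to $1$, whereas $\lambda_{K-1}$ is close to $1/2$. The approximation power of the dictionary and the spectra of multi-band concentration operators are studied in \cite{DW,ZW,AR,GHM}. For $M=\infty$, Hogan and Lakey \cite{HL} gave conditions under which prolate shifts form a frame or a Riesz basis. We know of no earlier estimate, from above or from below, for the growth of $\kappa_0$.

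\begin{theorem}[Order of the condition number]
\label{th_order}
Let $2\leq M\leq\infty$, $K\geq1$ and $-K<m\leq\log K$. Then $B_m\asymp1$ and
\begin{equation}
\kappa_m\asymp\min\left\{M,\ \log\Big(2+\frac{\log K}{1+\abs{m}}\Big)\right\},
\end{equation}
with absolute implied constants.
\end{theorem}

Thus, if $K,M\to\infty$ and $m$ is in the stated range, the dictionaries are uniformly stable if and only if $\abs m\gtrsim\log K$ for large $K$. At the critical number we can be exact.

\begin{theorem}[Sharp asymptotics]
\label{th_sharp}
Let $K\to\infty$ and $M\to\infty$ in any manner, the value $M=\infty$ being allowed. Let $\omega\in[\pi/2,\pi)$ solve
\[
\omega\cot\omega=-\frac{2\log\log K}{M}.
\]
Then $B_0\to2$ and
\begin{equation}
\kappa_0\sim\frac4\pi\,\frac{\sin\omega}{\omega}\,\log\log K.
\end{equation}
In particular,
\[
\kappa_0\sim\frac{8}{\pi^2}\log\log K\quad\text{if }\frac{M}{\log\log K}\to\infty,
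\qquad
\kappa_0\sim\frac{2M}{\pi}\quad\text{if }\frac{M}{\log\log K}\to0.
\]
\end{theorem}

The two logarithms have different origins. About $\log K$ sequences have eigenvalues away from $0$ and $1$ \cite{LW}. We will see that their Gram matrix is close to the identity minus a normalized Hilbert matrix, and the sections of order $n$ of a Hilbert matrix approach its norm at the rate $1/\log^2n$ \cite{dBW}. This suggests $A_0\asymp(\log\log K)^{-2}$.

That comparison is not a proof, because its error is of order one at the border of the plunge region. We will use it to derive a first order differential system on an interval of length $2\log\log K$. The border then enters only through boundary conditions, which we obtain from a uniqueness theorem for analytic functions.

\section{Analysis of the dictionary}
\label{sec_proof}

We write $f\lesssim g$ if $f\leq Cg$ with $C$ independent of $K,M,m$ and of the offset $r$ below, and $f\asymp g$ if also $g\lesssim f$. We set
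\[
L=\log K,\qquad \ell=\log\log K,\qquad h=1/M\in[0,1/2].
\]
Limits are taken along arbitrary sequences of parameters. We pass to subsequences freely, and always assume that $h$ converges.

\subsection{Reduction to a sampling problem}
Let $I=[-1/2,1/2]$, $e_t(\xi)=e^{2\pi it\xi}$, and $\hat f(t)=\int_If\,\overline{e_t}$. For $r\in\R$, let $\Pi_r$ be the orthogonal projection of $L^2(I)$ onto the span of the orthonormal functions $e_r,\ldots,e_{r+K-1}$. Thus
\[
\norm{\Pi_rf}^2=\sum_{n=0}^{K-1}|\hat f(r+n)|^2.
\]
Let $\mathcal R=\{(l+\frac12)/M:0\leq l<M\}$, or $\mathcal R=[0,1]$ if $M=\infty$, and let $T$ be the \emph{average} of $\Pi_r$ over $r\in\mathcal R$.

For finite $M$, $T=\frac1M\sum_{n<N}\langle\cdot,e_{t_n}\rangle e_{t_n}$ with $t_n=(n+\frac12)/M$, and the Gram matrix of the vectors $M^{-1/2}e_{t_n}$ is the matrix that defines the Slepian sequences. So the nonzero eigenvalues of $T$ are the $\lambda_j$, and the same holds for $M=\infty$. We number the normalized eigenfunctions \emph{backwards from the critical index}:
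\begin{equation}
\label{eq_phi}
\phi_k(\xi)=(-i)^je^{i\pi K\xi}\psi_j(\xi),\qquad j=K-1-k.
\end{equation}
Here $\psi_j$ is a real multiple of the Slepian function $U_j(N,W;\xi/M)$ of \cite{Sl78}, or of the $j$-th prolate function if $M=\infty$, and $\psi_j(1/2)>0$. Up to a sign, $\hat\phi_k(t_n)=\sqrt{M\lambda_j}\,v_n^{(j)}$, or $\hat\phi_k=\sqrt{\lambda_j}\,v^{(j)}$ on $[0,K]$ if $M=\infty$. Moreover,
\begin{equation}
\label{eq_parity}
\hat\phi_k(K-t)=(-1)^{K-1-k}\hat\phi_k(t).
\end{equation}
For finite $M$ we add elements of $\ker T$ satisfying \eqref{eq_parity}, so that $\{\phi_k:k\leq K-1\}$ is always an orthonormal basis of $L^2(I)$.

Let $V=\operatorname{span}\{\phi_k:k\geq0\}$. We identify $f\in V$ and $g\in V^\perp$ with the sequences
\[
c_k=\langle f,\phi_k\rangle,\qquad d_k=\langle g,\phi_{-1-k}\rangle,\qquad k\in\N,
\]
where $c_k=0$ for $k\geq K$. This embeds $L^2(I)$ in $\ell^2(\N)\oplus\ell^2(\N)$, and we extend $\Pi_r$ by zero.

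A Fourier transform in the band index $l$ splits $\Psi_m$ into a direct sum (or integral) over $r\in\mathcal R$ of the matrices
\begin{equation}
\label{eq_fiber}
\big(\lambda_j^{-1/2}\hat\phi_{K-1-j}(r+n)\big)_{0\leq n<K,\ 0\leq j<K+m}.
\end{equation}
In particular,
\begin{equation}
\label{eq_AB}
A_0=\min_{r\in\mathcal R,\ f\in V\setminus\{0\}}\frac{\norm{\Pi_rf}^2}{\langle Tf,f\rangle},\qquad
B_0=\max_{r\in\mathcal R,\ f\in V\setminus\{0\}}\frac{\norm{\Pi_rf}^2}{\langle Tf,f\rangle}.
\end{equation}
For general $m$, define
\[
\sigma_m(r)=
\begin{cases}
\inf\{\norm{\Pi_rf}: f\in V,\ \norm f=1,\ c_k=0\text{ for }k<\abs m\},&m\leq0,\\
\inf\{\norm{(1-\Pi_r)g}: g\in V^\perp,\ \norm g=1,\ d_k=0\text{ for }k<m\},&m\geq0.
\end{cases}
\]
If $m\geq0$ and $P$ is the projection onto $\operatorname{span}\{\phi_k:k\geq-m\}$, the square of the second expression is $1-\norm{(1-P)\Pi_r}^2$. This is also the minimum of $\norm{Py}^2$ over unit vectors $y$ in the range of $\Pi_r$. Hence $\sigma_m(r)$ is in both cases the smallest singular value of \eqref{eq_fiber} with the factors $\lambda_j^{-1/2}$ omitted. It follows that $\sigma_m\geq\sigma_0$ and
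\begin{equation}
\label{eq_Asigma}
\min_{\mathcal R}\sigma_m^2\leq A_m\leq\lambda_{K+m-1}^{-1}\min_{\mathcal R}\sigma_m^2,\qquad 1\leq B_m\leq\lambda_{K+m-1}^{-1}.
\end{equation}
By \eqref{eq_parity}, $\sigma_m(r)=\sigma_m(1-r)$.

The first $K$ prolate functions form a Chebyshev system on the closed interval of concentration \cite{XRY}. The Slepian sequences are the eigenvectors, in decreasing order of eigenvalues, of a tridiagonal matrix with positive off-diagonal entries \cite{Sl78}. Therefore no $K\times K$ minor of $(v^{(0)},\ldots,v^{(K-1)})$ vanishes \cite{GK}. In both cases $\sigma_0>0$ on $\mathcal R$, so $\mathcal D_0$ is a Riesz basis. (For $M=\infty$, this qualitative argument is in the spirit of \cite{HL}.) For fixed $K$, $T$ converges in norm as $M\to\infty$, and the limit has simple eigenvalues. Consequently,
\begin{equation}
\label{eq_fixedK}
\inf_M\ \min_{\mathcal R}\sigma_0>0\quad\text{and}\quad\inf_M\lambda_{2K-1}>0,\qquad\text{for each fixed }K.
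\end{equation}

\subsection{The main ingredients}
We now state five lemmas, whose proofs are deferred to Section \ref{sec_tech}. Let $\ends(f)$ be the maximum of $|\hat f|$ on $[-1,1]\cup[K-1,K+1]$.

\begin{lemma}
\label{lem_avg}
We have $\lambda_{K-1}\geq1/2\geq\lambda_K$. For $r\in[0,1]$, $f\in V$ and $g\in V^\perp$,
\begin{align*}
\langle\abs{2T-1}f,f\rangle&\leq6\norm f\norm{\Pi_rf}+2\ends(f)^2,\\
\langle\abs{2T-1}g,g\rangle&\leq6\norm g\norm{(1-\Pi_r)g}+2\ends(g)^2.
\end{align*}
\end{lemma}

The first assertion is known \cite{La,ROAST}. Next, consider the following matrices on $\ell^2(\N)$, where $Z_{kk}=0$ and $a=1/20$:
\begin{gather*}
H_{kl}=\frac{1+(-1)^{k+l}}{\pi(k+l+1)},\qquad Z_{kl}=\frac{1-(-1)^{k-l}}{\pi(k-l)},\\
w=\operatorname{diag}(w_k),\qquad w_k=\min\Big\{1,\frac{k+1/2}{L}\Big\}^{a}.
\end{gather*}

\begin{lemma}
\label{lem_model}
\textup{(a)} If $K\to\infty$ and $\pi k/(2L)\to s\in\R$, then $\lambda_{K-1-k}\to(1+e^{-2\pi s})^{-1}$.

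\textup{(b)} For large $K$ and all $r\in[0,1]$,
\begin{equation}
\label{eq_model}
2\Pi_r-1=\cos(2\pi r)\begin{pmatrix}-H&-Z\\ Z&H\end{pmatrix}+\sin(2\pi r)\begin{pmatrix}0&1\\1&0\end{pmatrix}+wEw,
\end{equation}
where $w$ acts on both components and $\norm E\lesssim1$.
\end{lemma}

By (a) and the monotonicity of the eigenvalues, for each $\delta>0$ and large $K$,
\begin{equation}
\label{eq_high}
\sum_{k\geq\delta L}\abs{c_k}^2\leq C_\delta\langle\abs{2T-1}f,f\rangle,\qquad
\sum_{k\geq\delta L}\abs{d_k}^2\leq C_\delta\langle\abs{2T-1}g,g\rangle.
\end{equation}

To diagonalize $H$ and $Z$, define for $\zeta\in\R$
\[
Qc(\zeta)=\sum_{k\geq0}c_kq_k(\zeta),\qquad q_k(\zeta)=\frac{1}{\sqrt{2\pi}}\sech\frac\zeta2\,\Big(-\tanh\frac\zeta2\Big)^k.
\]
We write $D=-i\,d/d\zeta$, $J=[-\ell,\ell]$ and $\beta(\zeta)=e^{a(\abs\zeta-\ell)}$. Note that $\norm\beta_{L^2(J)}\lesssim1$.

\begin{lemma}
\label{lem_Q}
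\textup{(a)} $Q^*Q=H$ and $QQ^*=\sech(\pi D)$. In particular, $0\leq H\leq1$.

\textup{(b)} $\abs{Qc}\leq\norm c$, $\abs{Qwc}\lesssim\beta\norm c$, and $\norm{q_k}_{L^1}\lesssim(k+1)^{-1/2}$. The norms of $Qc$ in $L^2(\R\setminus J)$ and $L^\infty(\R\setminus J)$ are $O(\norm{wc})$.

\textup{(c)} Suppose that $(1-H)c=x_1+wx_1'$ and $Zc=x_2+wx_2'$, where $\norm{x_1'},\norm{x_2'}\lesssim\mu$. Then there is $Y\in C^1(\R)$ such that, pointwise,
\[
Y=QHc+O(\mu\beta)=Qc-Qx_1+O(\mu\beta),
\]
and $\norm{\pi Y'-QHx_2}_{L^2(\R)}\lesssim\norm{x_1}$.
\end{lemma}

The last two lemmas concern the ends of the time interval $[0,K]$. Set
\[
p(\xi)=\frac{\sin\pi h(\frac12+\xi)\,\sin\pi h(\frac12-\xi)}{\pi h\sin\pi h},\qquad
u(\xi)=\log\frac{\sin\pi h(\frac12+\xi)}{\sin\pi h(\frac12-\xi)},
\]
understood as limits if $h=0$. Then $u$ maps the interior of $I$ onto $\R$, $u'=1/p$, and $p\asymp\frac12-\abs\xi\asymp e^{-\abs u}$. (This is the variable that diagonalizes the finite Hilbert transform \cite{KP}.) Let $\mathcal F$ be the space of analytic functions on the upper half-plane of the form
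\[
F(u)=\frac1{\sqrt{2\pi}}\int_0^\infty\tilde c(s)e^{isu}\,ds,\qquad\int_0^\infty\min\{1,s\}^{2a}\abs{\tilde c(s)}^2ds<\infty.
\]
It contains the Hardy space $H^2$. For $F\in\mathcal F$ put
\[
F^\sharp(t)=\int_Ip(\xi)^{-1/2}F(u(\xi))e^{-2\pi it\xi}\,d\xi.
\]

\begin{lemma}
\label{lem_profile}
Let $K\to\infty$ and let $f\in V$ satisfy $\norm{wc}\lesssim1$. Along a subsequence, there is $F\in\mathcal F$ such that $\hat f(t)\to F^\sharp(t)$ locally uniformly and, for every $\eta\in\R$,
\[
Qc(-\ell+\eta)\to\sqrt{2y}\,F(iy),\qquad y=4e^\eta/\pi.
\]
Here $F^\sharp$ is formed with the limit of $h$. If $\norm c\lesssim1$, then $F\in H^2$. The same holds for $g\in V^\perp$, with $d$ and $\hat g(-t)$ in place of $c$ and $\hat f(t)$.
\end{lemma}

\begin{lemma}
\label{lem_unique}
Let $h\in[0,1/2]$ and $F\in\mathcal F$.

\textup{(a)} If $F\in H^2$ and $F^\sharp$ vanishes on $r+\N$ for some $r\in[0,1]$, then $F=0$.

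\textup{(b)} If $F^\sharp$ vanishes on $1+\N$, then $yF(iy)^2\to F^\sharp(0)^2/\pi$ as $y\to\infty$. If also $F^\sharp(0)=0$, then $F=0$.
\end{lemma}

We call the function $F$ of Lemma \ref{lem_profile} the \emph{left profile}. The reflection $t\mapsto K-t$ exchanges $\Pi_r$ with $\Pi_{1-r}$ and, by \eqref{eq_parity}, turns $Qc(\zeta)$ into $\pm Qc(-\zeta)$. Applying the lemma after this reflection gives the \emph{right profile}.

If $\Pi_rf\to0$, $(1-\Pi_r)g\to0$ and $r\to r_*$, then the functions $F^\sharp$ of the four profiles vanish on the following sets:
\begin{equation}
\label{eq_table}
\begin{array}{c|cc}
&\text{left}&\text{right}\\ \hline
f&r_*+\N&1-r_*+\N\\
g&1-r_*+\N&r_*+\N
\end{array}
\end{equation}

\subsection{Almost degenerate vectors}

\begin{lemma}
\label{lem_conc}
Let $K\to\infty$, $r\in[0,1/2]$, and let $f\in V$ be unit vectors with $\Pi_rf\to0$. Then
\[
\langle Tf,f\rangle\to\tfrac12,\qquad\norm{wc}\to0,\qquad r\to0,\qquad\norm{Qc}_{L^2(J)}\to1.
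\]
The same holds for unit vectors $g\in V^\perp$ with $(1-\Pi_r)g\to0$.
\end{lemma}

\begin{proof}
Both profiles of $f$ lie in $H^2$, so they vanish by \eqref{eq_table} and Lemma \ref{lem_unique}(a). Hence $\ends(f)\to0$, and Lemma \ref{lem_avg} gives $\langle\abs{2T-1}f,f\rangle\to0$. By \eqref{eq_high}, $\limsup\norm{wc}\leq\delta^a$ for every $\delta>0$. Now \eqref{eq_model} gives $\cos(2\pi r)\langle Hc,c\rangle\to1$. Since $0\leq H\leq1$, we get $r\to0$ and $\norm{Qc}_{L^2(\R)}\to1$, and Lemma \ref{lem_Q}(b) allows us to restrict to $J$. The proof for $g$ is the same.
\end{proof}

Such vectors exist. Fix $\varphi\in C_c^\infty(-1,1)$ with $\norm\varphi_2=1$, and let
\begin{equation}
\label{eq_trial}
c=Q^*\varphi_\Lambda,\qquad\varphi_\Lambda(\zeta)=\Lambda^{-1/2}\varphi\big((\zeta-\zeta_0)/\Lambda\big).
\end{equation}
By Lemma \ref{lem_Q} and the inequality $1-\sech x\leq x^2/2$, we have $1\geq\norm c\to1$ as $\Lambda\to\infty$, and
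\[
\langle(1-H)c,c\rangle\leq\frac{\pi^2\norm{\varphi'}_2^2}{2\Lambda^2},\qquad\norm{wc}\lesssim\int\abs{\varphi_\Lambda}\beta.
\]
Therefore \eqref{eq_model} gives
\begin{equation}
\label{eq_trialbound}
\norm{\Pi_r(c,0)}^2,\ \norm{(1-\Pi_r)(0,c)}^2\leq\pi^2r^2+\frac{\pi^2\norm{\varphi'}_2^2}{4\Lambda^2}+O(\norm{wc}^2).
\end{equation}
To obtain an element of $V$ we delete the entries with $k\geq K$. This changes $c$ by at most $\norm{wc}$ and does not change $\Pi_r(c,0)$.

The next proposition is the core of both theorems.

\begin{proposition}
\label{prop_main}
Let $K\to\infty$ and $r\to0$, with $r\in\mathcal R$. Let $\omega_1\in[\pi/2,\pi)$ solve $\omega_1\cot\omega_1=-4r\ell$. Then
\[
\sigma_0(r)\sim\frac{\pi}{4\ell}\sqrt{16r^2\ell^2+\omega_1^2}=\frac{\pi}{4\ell}\,\frac{\omega_1}{\sin\omega_1}.
\]
\end{proposition}

\begin{proof}
Write $\sigma=\sigma_0(r)>0$ and $\epsilon=r+1/\ell$. In \eqref{eq_trial}, take $\zeta_0=0$ and $\Lambda=\ell$. Then $\norm{wc}$ is exponentially small in $\ell$. Since the infimum of $\norm{\varphi'}_2$ is $\pi/2$,
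\begin{equation}
\label{eq_upper}
(4\ell\sigma/\pi)^2\leq(1+o(1))\,(16r^2\ell^2+\pi^2).
\end{equation}
In particular, $\sigma\lesssim\epsilon$.

\medskip
\textbf{Step 1} (\emph{A differential system}). Let $f\in V$ be a unit vector with $\norm{\Pi_rf}=\sigma$. By minimality, the component of $\Pi_rf$ in $V$ is $\sigma^2f$. So $\Pi_rf=\sigma^2f+\sigma\sqrt{1-\sigma^2}\,g$ for a unit vector $g\in V^\perp$. Using $\Pi_r^2=\Pi_r$, as in the theory of two subspaces \cite{Ha}, we get $\norm{(1-\Pi_r)g}=\sigma$ and
\begin{align*}
(2\Pi_r-1)f&=-(1-2\sigma^2)f+2\sigma\sqrt{1-\sigma^2}\,g,\\
(2\Pi_r-1)g&=2\sigma\sqrt{1-\sigma^2}\,f+(1-2\sigma^2)g.
\end{align*}
Let $\mu=\norm{wc}+\norm{wd}$. By Lemma \ref{lem_conc}, $\mu\to0$. Comparing with \eqref{eq_model} gives
\begin{equation}
\label{eq_cong}
\begin{aligned}
(1-H)c&\equiv0,&\qquad Zc&\equiv2\sigma d-2\pi rc,\\
(1-H)d&\equiv0,&\qquad Zd&\equiv2\pi rd-2\sigma c,
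\end{aligned}
\end{equation}
modulo terms $x+wx'$ with $\norm x\lesssim\epsilon^2$ and $\norm{x'}\lesssim\mu$. Lemma \ref{lem_Q}(c) then provides functions $Y_c,Y_d$ with
\begin{equation}
\label{eq_close}
\abs{Qc-Y_c}+\abs{Qd-Y_d}\lesssim\epsilon^2+\mu\beta,
\end{equation}
which satisfy, in $L^2(J)$,
\begin{equation}
\label{eq_dirac}
Y_c'+2rY_c=\frac{2\sigma}\pi Y_d+o(\epsilon),\qquad -Y_d'+2rY_d=\frac{2\sigma}\pi Y_c+o(\epsilon).
\end{equation}
Indeed, the errors here are $O(\epsilon^2+\epsilon\mu)$. Also $Y_c-Qc$ and $Y_d-Qd$ are $O(\epsilon^2+\mu)$ in $L^2(J)$, so both functions have norm $1+o(1)$ there. By \eqref{eq_dirac} and the inequality $\sup_J\abs Y^2\leq\norm Y^2/(2\ell)+2\norm Y\norm{Y'}$,
\begin{equation}
\label{eq_sup}
\norm{Y_c'}_{L^2(J)}+\norm{Y_d'}_{L^2(J)}\lesssim\epsilon,\qquad\sup_J\big(\abs{Y_c}+\abs{Y_d}\big)\lesssim\sqrt\epsilon.
\end{equation}

\medskip
\textbf{Step 2} (\emph{The bound $\mu\lesssim\sqrt\epsilon$}). Suppose that $\mu/\sqrt\epsilon\to\infty$, and let $F$ be any of the four profiles of $f/\mu$ and $g/\mu$. Since $\sigma/\mu\to0$, \eqref{eq_table} shows that $F^\sharp$ vanishes on $1+\N$. By \eqref{eq_close} and \eqref{eq_sup}, $\sqrt y\abs{F(iy)}\lesssim y^{-a}$ for large $y$. Lemma \ref{lem_unique}(b) gives first $F^\sharp(0)=0$ and then $F=0$.

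Hence $\ends(f)+\ends(g)=o(\mu)$. By Lemma \ref{lem_avg} and \eqref{eq_high}, for every $\delta\in(0,1)$,
\[
\sum_{k\geq\delta L}\abs{c_k}^2\leq C_\delta\big(6\sigma+2\ends(f)^2\big)=o(\mu^2).
\]
On the other hand, \eqref{eq_close}, \eqref{eq_sup} and Lemma \ref{lem_Q}(b) give $\abs{Qc}\lesssim\mu$ on all of $\R$. Thus $\abs{(Hc)_k}=\abs{\int q_k\,Qc}\lesssim\mu(k+1)^{-1/2}$. Since $\norm{c-Hc}\lesssim\mu$ by \eqref{eq_cong},
\[
\sum_{k<\delta L}w_k^2\abs{c_k}^2\lesssim\mu^2\sum_{k<\delta L}\frac{w_k^2}{k+1}+\delta^{2a}\mu^2\lesssim\delta^{2a}\mu^2.
\]
The same estimates hold for $d$. So $\mu^2\leq(C\delta^{2a}+o(1))\mu^2$, which is false for small $\delta$.

\medskip
\textbf{Step 3} (\emph{Boundary conditions}). By Step 2, $f/\sqrt\epsilon$ has a left profile $F$. Since $\sigma/\sqrt\epsilon\to0$, $F^\sharp$ vanishes on all of $\N$, and $F=0$ by Lemma \ref{lem_unique}(b). Thus $Qc(-\ell+\eta)=o(\sqrt\epsilon)$ for every fixed $\eta>0$. By \eqref{eq_close} and \eqref{eq_sup},
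\[
\abs{Y_c(-\ell)}\leq o(\sqrt\epsilon)+C\big(\epsilon^2+\sqrt\epsilon\,e^{-a\eta}+\epsilon\sqrt\eta\big).
\]
Here $\eta$ is arbitrary. The same argument applies to the right profile of $g/\sqrt\epsilon$, and we conclude that
\begin{equation}
\label{eq_bc}
Y_c(-\ell)=o(\sqrt\epsilon),\qquad Y_d(\ell)=o(\sqrt\epsilon).
\end{equation}

\medskip
\textbf{Step 4} (\emph{Solving the system}). On $L^2(J)$, consider the Volterra operator
\[
\mathcal VY(\zeta)=\int_{-\ell}^\zeta e^{-2r(\zeta-\zeta')}Y(\zeta')\,d\zeta'.
\]
It has norm $O(1/\epsilon)$, and the functions $e^{-2r(\ell\pm\zeta)}$ have norm $O(\epsilon^{-1/2})$. So \eqref{eq_dirac} and \eqref{eq_bc} give
\[
Y_c=\frac{2\sigma}\pi\mathcal VY_d+o(1),\qquad Y_d=\frac{2\sigma}\pi\mathcal V^*Y_c+o(1).
\]
Since $\sigma\norm{\mathcal V}\lesssim1$, the compact self-adjoint operator $(2\sigma/\pi)^2\mathcal V\mathcal V^*$ has an eigenvalue $1+o(1)$.

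The inverse of $\mathcal V\mathcal V^*$ is $-d^2/d\zeta^2+4r^2$, with the conditions $Y(-\ell)=0$ and $Y'(\ell)+2rY(\ell)=0$. Its eigenvalues are $4r^2+\omega_n^2/(4\ell^2)$, $n\geq1$, where $\omega_n\in[(n-\frac12)\pi,n\pi)$ solves $\omega_n\cot\omega_n=-4r\ell$. Therefore
\[
(4\ell\sigma/\pi)^2\sim16r^2\ell^2+\omega_n^2
\]
for some $n$, which may vary along the sequence. If $r\ell$ is bounded, \eqref{eq_upper} forces $n=1$ eventually, because $\omega_2\geq3\pi/2$. If $r\ell\to\infty$, \eqref{eq_upper} shows that both sides are asymptotic to $16r^2\ell^2$, so we may again replace $\omega_n$ by $\omega_1$.
\end{proof}

\subsection{Proof of Theorem \ref{th_order}}
By Lemma \ref{lem_model}(a) and \eqref{eq_fixedK}, $\lambda_{K+m-1}\gtrsim1$. Put $\ell_m=\log(2+L/(1+\abs m))$. In view of \eqref{eq_Asigma}, and since $\min\mathcal R=1/(2M)$, it suffices to prove that
\begin{equation}
\label{eq_goal}
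\sigma_m(r)\asymp r+1/\ell_m,\qquad r\in\mathcal R,\quad r\leq1/2.
\end{equation}
Note that $\ell_m=\ell-\log(1+\abs m)+o(1)$ when $\ell_m\to\infty$.

The upper bound is trivial if $\ell_m$ is bounded. Otherwise we use \eqref{eq_trial} with $\zeta_0=\ell-\ell_m/2$ and $\Lambda=\ell_m/6$. Then $\norm{wc}\lesssim e^{-a\ell_m/3}$. Since $\abs{q_k(\zeta)}\lesssim e^{-\abs\zeta/2}$, we also have
\[
\sum_{k<\abs m}\abs{c_k}^2\lesssim\abs me^{-\ell+2\ell_m/3}\lesssim e^{-\ell_m/3}.
\]
Deleting these entries and applying \eqref{eq_trialbound} gives the upper bound.

Suppose that the lower bound fails, so that $\sigma_m(r)=o(r+1/\ell_m)$ along a sequence. Then $\sigma_0(r)\to0$. Hence $K\to\infty$ by \eqref{eq_fixedK}, and $r\to0$ by Lemma \ref{lem_conc}. Proposition \ref{prop_main} gives $\sigma_m(r)\geq\sigma_0(r)\gtrsim r+1/\ell$. It follows that
\[
\sigma_m(r)+r=o(1/\ell_m),\qquad\ell_m=o(\ell).
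\]
Take a unit vector that attains the infimum $\sigma_m(r)$ up to a factor $2$, and call its coefficient sequence $c$ for either sign of $m$. By Lemma \ref{lem_conc}, $\mu=\norm{wc}\to0$. Since $c_k=0$ for $k<\abs m$, this implies $\ell_m\to\infty$. Moreover,
\[
\abs{Qc(\zeta)}^2\leq\sum_{k\geq\abs m}q_k(\zeta)^2\leq\tanh^{2\abs m}(\zeta/2)\leq\exp\big(-2\abs me^{-\abs\zeta}\big).
\]
As $\ell-2\ell_m=\log\abs m-\ell_m+o(1)$, the $L^2$ norm of $Qc$ on $\{\abs\zeta\leq\ell-2\ell_m\}$ tends to $0$.

By \eqref{eq_model}, Lemma \ref{lem_Q}(c) applies with $\norm{x_1}+\norm{x_2}\lesssim\sigma_m(r)+r$. It gives a function $Y$ with $Y=Qc+o(1)$ in $L^2(J)$ and $\norm{Y'}_2=o(1/\ell_m)$. Since $\norm{Qc}_{L^2(J)}\to1$, the norm of $Y$ is at least $1/2$ on one of the two end intervals of $J$ of length $2\ell_m$. On the adjacent interval of the same length it is $o(1)$. But these two norms differ by at most $2\ell_m\norm{Y'}_2=o(1)$. This contradiction proves \eqref{eq_goal}. \qed

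\subsection{Proof of Theorem \ref{th_sharp}}
By \eqref{eq_AB} and Lemma \ref{lem_avg}, $B_0\leq2$. Let $f\in V$ come from \eqref{eq_trial} with $\zeta_0=0$ and $\Lambda=\ell$. By \eqref{eq_model},
\[
\norm{\Pi_rf}^2=\tfrac12(1-\cos2\pi r)+o(1)
\]
uniformly in $r$. Averaging over $\mathcal R$ gives $\langle Tf,f\rangle\to1/2$. Choosing $r\in\mathcal R$ with $r\to1/2$ gives $B_0\to2$.

Let $r_0=1/(2M)$. Then $A_0\leq2\sigma_0(r_0)^2\to0$. Conversely, let $r\leq1/2$ and a unit vector $f$ attain the minimum in \eqref{eq_AB}. By Lemma \ref{lem_conc}, $\langle Tf,f\rangle\to1/2$ and $r\to0$, so $A_0\geq(2+o(1))\sigma_0(r)^2$. The expression in Proposition \ref{prop_main} increases with $r$, and $r\geq r_0$. Hence $A_0\sim2\sigma_0(r_0)^2$, and
\[
\kappa_0\sim\frac1{\sigma_0(r_0)}\sim\frac{4\ell}{\pi}\,\frac{\sin\omega}{\omega},\qquad\omega\cot\omega=-\frac{2\ell}M.
\]
The two special cases follow from $\omega/\sin\omega=(\omega^2+4\ell^2/M^2)^{1/2}$. \qed

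\section{Compressive acquisition of multi-band signals}

Let $M<\infty$. Every $\mathbf x\in\mathbb C^N$ has a unique expansion in $\mathcal D_0$, with one block of coefficients $\alpha_l\in\mathbb C^K$ for each band $l$. For a set of bands $\mathcal S$, let $P_{\mathcal S}$ be the orthogonal projection onto the span of the corresponding atoms. Approximation estimates control $\mathbf x-P_{\mathcal S}\mathbf x$. Theorem \ref{th_order} converts them into block sparsity of the actual coefficients.

\begin{corollary}
For all $\mathbf x$ and $\mathcal S$,
\[
\frac12\norm{\mathbf x-P_{\mathcal S}\mathbf x}^2\leq\sum_{l\notin\mathcal S}\norm{\alpha_l}^2\lesssim\log^2(2+\log K)\,\norm{\mathbf x-P_{\mathcal S}\mathbf x}^2.
\]
\end{corollary}

\begin{proof}
Dropping the blocks outside $\mathcal S$ and using $B_0\leq2$ gives the first inequality. Outside $\mathcal S$, the coefficients of $\mathbf x$ agree with those of $\mathbf x-P_{\mathcal S}\mathbf x$. So the middle term is at most $A_0^{-1}\norm{\mathbf x-P_{\mathcal S}\mathbf x}^2$.
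\end{proof}

Suppose that $\mathbf x$ consists of $N$ samples of a Gaussian process with flat spectrum on the bands in $\mathcal S$. Then \cite[Theorem 5.1]{AR} bounds $\mathbb E\norm{\mathbf x-P_{\mathcal S}\mathbf x}^2/\mathbb E\norm{\mathbf x}^2$ by $C\abs{\mathcal S}(\log N)/K$. Therefore
\[
\mathbb E\sum_{l\notin\mathcal S}\norm{\alpha_l}^2\lesssim\abs{\mathcal S}\,\frac{\log N\,\log^2(2+\log K)}{K}\ \mathbb E\norm{\mathbf x}^2.
\]

\begin{remark}
For $K\geq2$, the choice $m=-\lceil\log K\rceil$ gives a dictionary whose condition number is bounded by an absolute constant. It raises the sum of the discarded eigenvalues by at most $\abs m$, so the proof in \cite{AR} gives the same order of mean squared error as for $m=0$. By Theorem \ref{th_order}, when $K,M\to\infty$, no reduction of smaller order gives uniform stability.
\end{remark}

\section{Conclusions and outlook}

We determined the order of the condition number of the Slepian dictionary across the critical number of sequences, and its exact asymptotics at that number. For critical prolate shifts, the lower Riesz bound is asymptotic to $\pi^4/(32(\log\log K)^2)$. In particular, no estimate for the spectral window, however precise, can give frame bounds for these systems that are uniform in $K$.

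Two limitations remain. We assumed that $2NW$ and $1/(2W)$ are integers, which is the case in which the critical dictionary is square, and other values are not covered. In addition, the lower bounds use compactness, so they give neither numerical constants in Theorem \ref{th_order} nor a rate in Theorem \ref{th_sharp}.

\section{Technical lemmas}
\label{sec_tech}

\subsection{Proof of Lemma \ref{lem_avg}}
Let $\abs\tau\leq1/2$ and let $U$ be multiplication by $e_\tau$. On $I$ we have $\abs{e_\tau-\cos\pi\tau}\leq\abs{\sin\pi\tau}$. Since
\[
\Pi_{r+\tau}-\Pi_r=\big[U-\cos\pi\tau,\ \Pi_r-\tfrac12\big]U^*,
\]
it follows that $\norm{\Pi_{r+\tau}-\Pi_r}\leq\abs{\sin\pi\tau}$. Hence, for every $f\in L^2(I)$,
\[
\norm{\Pi_{r+\tau}f}^2\leq\sin^2(\pi\tau)\norm f^2+3\norm f\norm{\Pi_rf}.
\]
Each $r'\in\mathcal R$ differs by $0$ or $\pm1$ from a point $r+\tau$ with $\abs\tau\leq1/2$. A shift by $\pm1$ exchanges one sample at each end, so it changes $\norm{\Pi_{r'}f}^2$ by at most $\ends(f)^2$. The average of $\sin^2\pi(r'-r)$ over $r'\in\mathcal R$ is $1/2$. Therefore
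\[
\langle(2T-1)f,f\rangle\leq6\norm f\norm{\Pi_rf}+2\ends(f)^2.
\]
The same argument for the complementary projections gives
\[
\langle(1-2T)f,f\rangle\leq6\norm f\norm{(1-\Pi_r)f}+2\ends(f)^2.
\]
For $r=1/2$ no shift is needed, and the last terms can be omitted. So $T\leq1/2$ on the kernel of $\Pi_{1/2}$ and $T\geq1/2$ on its range, as quadratic forms. The minimax principle gives $\lambda_{K-1}\geq1/2\geq\lambda_K$. Thus $\abs{2T-1}$ equals $2T-1$ on $V$ and $1-2T$ on $V^\perp$. \qed

\subsection{Slepian functions in the plunge region}
Expansions of the following kind go back to Slepian \cite{Sl65,Sl78}. We need error bounds that are uniform in $M$, so we give a proof.

\begin{lemma}
\label{lem_wkb}
Fix $S\geq1$. For large $K$ and $\abs{k+\frac12}\leq SL$ there are real numbers $s_k$ such that
\begin{gather}
\label{eq_sk}
\frac{2L}\pi s_k=k+\frac12+O\Big(\big(\abs{k+\tfrac12}/L\big)^{1/2}\Big),\\
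\label{eq_wkb}
2\sqrt L\,\phi_k=\mathbf 1_{\{\abs u<L\}}\,p^{-1/2}\big(e^{is_ku}+(-1)^{K-1-k}e_K\,e^{-is_ku}\big)+\varepsilon_k,
\end{gather}
where $\norm{\varepsilon_k}_{L^2(I)}=O(1)$ and $\norm{\varepsilon_k}_{L^1(I)}=O(1/L)$. The constants depend only on $S$.
\end{lemma}

\begin{proof}
By \cite{Sl78,SP}, $\psi_j$ is smooth on $I$, has parity $(-1)^j$, has exactly $j$ zeros in the interior of $I$, and satisfies a differential equation which in our variables reads
\[
(p\psi')'+\pi^2(K^2-h^2)\,p\,\psi=2\pi Ks\,\psi
\]
for some real $s$. Put $y=\sqrt p\,\psi$ and $\rho=\pi K(\frac12-\xi)\in(0,\rho_*]$, where $\rho_*=\pi K/2$. The identity $p'^2-2pp''=1+4\pi^2h^2p^2$ turns the equation into
\[
y_{\rho\rho}+(1+\mathcal U)y=0,\qquad\mathcal U=-2sb+\frac{b^2}4,\qquad b=\frac1{\pi Kp}.
\]
Uniformly in $h$, we have $b=1/\rho+O(1/K)$ and $b_\rho=O(\rho^{-2})$.

For the moment let $s$ be any number with $\abs s\leq2S$. Let $y$ be the solution with $y\sim\sqrt\rho$ at $0$, which corresponds to bounded $\psi$. Write $y=R\cos\vartheta$ and $y_\rho=-R\sin\vartheta$, with $R>0$ and $\vartheta(0+)=-\pi/2$. Then
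\[
\vartheta_\rho=1+\mathcal U\cos^2\vartheta,\qquad(\log R)_\rho=\mathcal U\sin\vartheta\cos\vartheta.
\]
An integration by parts gives $\int_\rho^{\rho_*}b\,e^{2i\vartheta}=O(1/\rho)$ for $\rho\geq1$, while $\int_\rho^{\rho_*}b=u$. Therefore, for $\rho\geq1$,
\begin{equation}
\label{eq_prufer}
\vartheta(\rho)=\vartheta(\rho_*)-\pi K\xi+su+O(1/\rho),\qquad R(\rho)=R(\rho_*)e^{O(1/\rho)}.
\end{equation}

Let $\nu=\abs s+1/K$, so that $\mathcal U=1/(4\rho^2)+O(\nu/\rho)$. For the potential $1/(4\rho^2)$ the solution is the Bessel function $\sqrt\rho J_0(\rho)$, with angle $\vartheta_0(\rho)=\rho-\pi/4+O(1/\rho)$. On $(0,1]$, variation of constants gives a Volterra equation for $y/\sqrt\rho$ with kernel $O(\nu\log(2/\rho'))$. Hence $y=O(\sqrt\rho)$ there, and $\vartheta(1)=\vartheta_0(1)+O(\nu)$. Also $R(1)\asymp1$, by continuity in the parameters $(s,h,1/K)$, which range over a compact set.

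Since $\rho^{-2}$ is integrable at infinity, Gronwall's inequality gives $\vartheta(\rho)=\vartheta_0(\rho)+O(\nu\log2\rho)$ for $\rho\geq1$. We compare this with \eqref{eq_prufer} at $\rho=1+\nu^{-1/2}$, where $u=L-\log\rho+O(1)$, and find
\begin{equation}
\label{eq_center}
\vartheta(\rho_*)=\frac{\pi K}2-\frac\pi4-sL+O(\sqrt\nu).
\end{equation}

For $\psi_j$, the parity and the number of zeros give $\vartheta(\rho_*)=j\pi/2$. By Sturm comparison, $\vartheta(\rho_*)$ is a decreasing function of $s\in\R$. So \eqref{eq_center} at $s=\pm2S$ shows that the parameter $s_k$ of $\psi_{K-1-k}$ lies in $[-2S,2S]$. Then \eqref{eq_center} gives $Ls_k=\frac\pi2(k+\frac12)+O(\sqrt\nu)$. This implies $\nu\lesssim\abs{k+\frac12}/L$, and hence \eqref{eq_sk}.

By \eqref{eq_prufer} and parity, for some $C_k>0$ we have on $\{\abs u<L\}$
\[
\psi_j=C_k\,p^{-1/2}\Big(\cos\big(j\pi/2-\pi K\xi+s_ku\big)+O\big(1/(Kp)\big)\Big).
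\]
The rest of $I$ has measure $O(1/K)$, and there $\psi_j=O(C_k\sqrt K)$. We square and integrate. The oscillating term contributes $O(C_k^2)$ after an integration by parts, so $1=C_k^2(L+O(1))$. Substituting $C_k=L^{-1/2}(1+O(1/L))$ into \eqref{eq_phi} gives \eqref{eq_wkb}.
\end{proof}

\subsection{Proof of Lemma \ref{lem_model}}

\textbf{Step 1} (\emph{The samples of $\phi_k$}). Let
\[
G_s(t)=\int_Ip^{-1/2}e^{isu}e^{-2\pi it\xi}\,d\xi.
\]
Since $p$ is even and $u$ is odd, $G_s$ is real and $G_{-s}(t)=G_s(-t)$. Near $\xi=1/2$, the function $p^{-1/2}e^{isu}$ equals $(\frac12-\xi)^{-1/2-is}$ times a smooth function, uniformly in $h$. The standard expansion for Fourier integrals with algebraic endpoint singularities \cite[Section 2.8]{Er} gives, for bounded $s$ and $t\geq1$,
\begin{equation}
\label{eq_G}
G_s(t)=\sqrt{2/t}\ \operatorname{Re}\big(\gamma(s)\,t^{is}e^{i\pi/4-i\pi t}\big)+O(t^{-3/2}),
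\end{equation}
where $\gamma(s)=\pi^{-1/2}\Gamma(\frac12-is)\,e^{\pi s/2}\,(2h^{-1}\sin\pi h)^{is}$. Note that $\gamma(s)=1+O(\abs s)$ and $\abs{\gamma(s)}^2=e^{\pi s}/\cosh\pi s$.

Let $\abs{k+\frac12}\leq SL$. Removing the cutoff in \eqref{eq_wkb} changes each value of the Fourier transform by $O(K^{-1/2})$. By Bessel's inequality for $\varepsilon_k$, the $K$ samples $2\sqrt L\,\hat\phi_k(r+n)$ therefore equal
\[
G_{s_k}(r+n)+(-1)^{K-1-k}G_{s_k}(K-r-n),
\]
up to a vector of norm $O(1)$. At the same cost, we may drop the second term for $n<K/2$ and the first for $n\geq K/2$.

Multiply the $n$-th sample by $(-1)^n$. Regard the first half of the samples as a step function on $(0,\infty)$ with unit steps, and do the same for the second half, read from the right. This is an isometry into $L^2(0,\infty)^2$ that does not depend on $k$. By \eqref{eq_G}, it sends the samples of $\phi_k$ to
\begin{equation}
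\label{eq_pair}
\big(P_{k,r},\ (-1)^kP_{k,1-r}\big)+O(L^{-1/2}),
\end{equation}
where the error is measured in norm and
\[
P_{k,r}(t)=\frac{\mathbf 1_{(1,K)}(t)}{\sqrt{2Lt}}\operatorname{Re}\big(\gamma(s_k)\,t^{is_k}e^{i\pi/4-i\pi r}\big).
\]
Averaging the squared norm over $r\in\mathcal R$ gives $\lambda_{K-1-k}=\frac12\abs{\gamma(s_k)}^2+O(L^{-1/2})$. This proves (a).

\medskip
\textbf{Step 2} (\emph{The model projection}). In the rest of this proof we index coefficients by $k\in\mathbb Z$. For $\frac12\leq n\leq L$, let $E_n$ be the projection onto the indices with $\abs{k+\frac12}\leq n$, and let $f=\sum x_k\phi_k$ be a unit vector in its range. The errors in \eqref{eq_pair} add up to $O(\sqrt{n/L})$.

Substitute $t=e^{2L\theta/\pi}$, $0<\theta<\pi/2$, so that $dt/(2Lt)=d\theta/\pi$. By \eqref{eq_sk},
\[
t^{is_k}=e^{i(k+1/2)\theta}e^{i\delta_k\theta},\qquad\delta_k=O(\sqrt{n/L}).
\]
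Expanding $e^{i\delta_k\theta}$ in a power series and using Parseval's identity, we can replace $\delta_k$ by $0$, and $\gamma(s_k)$ by $1$, at a total cost $O(\sqrt{n/L})$. After the change $\theta\mapsto\pi-\theta$ in the second component, the two components join into one function:
\[
\norm{\Pi_rf}^2=\frac1\pi\int_0^\pi\Big|\sum_kx_k\cos\Big(\big(k+\tfrac12\big)\theta+\frac\pi4-\pi r\Big)\Big|^2d\theta+O(\sqrt{n/L}).
\]
Let $\mathcal M$ be the operator on $\ell^2(\mathbb Z)$ whose quadratic form is the main term. The map $x\mapsto X(\theta)=(2\pi)^{-1/2}\sum x_ke^{i(k+1/2)\theta}$ is unitary onto $L^2(-\pi,\pi)$, and the main term is $\frac12\int_0^\pi|zX(\theta)+\bar zX(-\theta)|^2d\theta$ with $z=e^{i\pi/4-i\pi r}$. So $\mathcal M$ is an orthogonal projection. Its entries are given by
\[
2\mathcal M_{kl}-\delta_{kl}=-\frac1\pi\int_0^\pi\sin\big((k+l+1)\theta-2\pi r\big)\,d\theta.
\]
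Evaluating the integral shows that $2\mathcal M-1$ is the sum of the first two terms of \eqref{eq_model}. We have proved that $\norm{E_n(\Pi_r-\mathcal M)E_n}\lesssim\sqrt{n/L}$.

\medskip
\textbf{Step 3} (\emph{The weighted bound}). Let $\frac12\leq n'\leq L/8$, put $n=n'^{2/3}L^{1/3}\geq2n'$, and let $f$ be a unit vector in the range of $E_{n'}$. From the entries of $\mathcal M$ we get $\norm{(1-E_n)\mathcal Mf}^2\lesssim n'/n$. Since $\Pi_r$ and $\mathcal M$ are both projections, Step 2 gives
\begin{align*}
\norm{(1-E_n)\Pi_rf}^2&=\langle\Pi_rf,f\rangle-\norm{E_n\Pi_rf}^2\\
&=\norm{(1-E_n)\mathcal Mf}^2+O(\sqrt{n/L})\lesssim(n'/L)^{1/3}.
\end{align*}
Hence $\norm{(\Pi_r-\mathcal M)E_{n'}}\lesssim(n'/L)^{1/6}$. This bound is trivial for $n'>L/8$.

Split $\mathbb Z$ into the blocks $2^{-i-1}L<\abs{k+\frac12}\leq2^{-i}L$ for $i\geq1$, and $\abs{k+\frac12}>L/2$ for $i=0$. By self-adjointness, the $(i,i')$ block of $\Pi_r-\mathcal M$ has norm $\lesssim2^{-\max\{i,i'\}/6}\leq2^{-(i+i')/12}$. On block $i$ we have $w\asymp2^{-ai}$, and $a<1/12$. Summing over the blocks, we obtain $\norm{w^{-1}(\Pi_r-\mathcal M)w^{-1}}\lesssim1$. \qed

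\subsection{Proof of Lemma \ref{lem_Q}}
Put $x=-\tanh(\zeta/2)$. Then $\int q_kq_l\,d\zeta=\frac1\pi\int_{-1}^1x^{k+l}dx=H_{kl}$, and
\[
\sum_kq_k(\zeta)q_k(\zeta')=\frac1{2\pi}\sech\frac{\zeta-\zeta'}2,
\]
which is the kernel of $\sech(\pi D)$. This proves (a). (The bound $H\leq1$ is the Fej\'er--Riesz inequality.)

The numbers $2\pi q_k(\zeta)^2=(1-x^2)x^{2k}$ form a probability distribution with mean $O(e^{\abs\zeta})$. Hence $\abs{Qc}\leq\norm c$, and Jensen's inequality gives $\sum w_k^2q_k^2\lesssim(e^{\abs\zeta}/L)^{2a}=\beta^2$. Next, $\norm{q_k}_{L^1}\asymp\int_0^1x^k(1-x^2)^{-1/2}dx\lesssim(k+1)^{-1/2}$. For the last claim of (b), the part of $c$ with $k\geq L$ has norm at most $\norm{wc}$, and the remaining part contributes at most
\[
Ce^{-\abs\zeta/2}\sum_{k<L}\abs{c_k}\lesssim e^{(\ell-\abs\zeta)/2}\norm{wc}.
\]

For (c), we use the generating function
\[
\sum_{k,l}Z_{kl}x^kx'^l=\frac2\pi\,\frac{\artanh x-\artanh x'}{1-xx'}.
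\]
It shows that $QZQ^*$ has kernel $-\frac{\zeta-\zeta'}{2\pi^2}\sech\frac{\zeta-\zeta'}2$, that is, $QZQ^*=i\tanh(\pi D)QQ^*$. The Toeplitz matrix $Z$ is bounded, and $Q^*$ has dense range because $Q$ is injective. Hence $QZ=i\tanh(\pi D)Q$. Also $QH=\sech(\pi D)Q$, so
\[
\pi(QHc)'=\sech(\pi D)QZc+\chi(D)Q(1-H)c,\qquad\chi(\tau)=i\,\frac{\pi\tau-\tanh\pi\tau}{\cosh\pi\tau-1}.
\]
Both multipliers are analytic in $\abs{\operatorname{Im}\tau}<1/2$ and decay exponentially along horizontal lines. Their kernels are therefore $O(e^{-\abs\zeta/4})$, and they preserve pointwise bounds of the form $O(\mu\beta)$. By (b),
\[
\pi(QHc)'=QHx_2+\chi(D)Qx_1+\mathcal E,\qquad\mathcal E=O(\mu\beta).
\]
The function $Y(\zeta)=QHc(\zeta)-\frac1\pi\int_0^\zeta\mathcal E$ has the required properties. \qed

\subsection{Proof of Lemma \ref{lem_profile}}
Let $\Delta=\pi/(2L)$. We identify a sequence $(x_k)$ with the step function $s\mapsto\Delta^{-1/2}x_{\lfloor s/\Delta\rfloor}$, which preserves inner products. The step functions of $c$ are bounded in $L^2(\min\{1,s\}^{2a}ds)$, so a subsequence converges weakly to some $\tilde c$. This defines $F$, and $F\in H^2$ if $\norm c\lesssim1$.

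Let $t_K\to t$. By Lemma \ref{lem_wkb}, and since $G_s(K-t_K)\to0$, the step function of $(\hat\phi_k(t_K))_{k\in\mathbb Z}$ converges to $(2\pi)^{-1/2}G_s(t)$, locally uniformly in $s\in\R$. All these functions have norm $\norm{e_t}=1$ in $L^2(\R,ds)$: the step functions by Parseval's identity, and the limit by Plancherel's theorem in the variable $u$. So the convergence holds in $L^2(\R)$. Together with the local uniform convergence, this gives convergence in $L^2(\min\{1,\abs s\}^{-2a}ds)$. Pairing with $c$, we obtain
\[
\hat f(t_K)\to\frac1{\sqrt{2\pi}}\int_0^\infty\tilde c(s)G_s(t)\,ds=F^\sharp(t).
\]
For $g$ we use the negative half-line and $G_{-s}(-t)=G_s(t)$.

Finally, at $\zeta=-\ell+\eta$ we have $\sech(\zeta/2)\sim\sqrt{2y\Delta}$ and $-\tanh(\zeta/2)=1-(y+o(1))\Delta$. So the step function of $(q_k(\zeta))_k$ converges to $\sqrt{y/\pi}\,e^{-ys}$ in $L^2(\min\{1,s\}^{-2a}ds)$. Pairing with $c$ gives $Qc(\zeta)\to\sqrt{2y}\,F(iy)$. \qed

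\subsection{Proof of Lemma \ref{lem_unique}}
We use standard facts on Hardy spaces \cite{Du}. Put $f=p^{-1/2}F(u)$, so that $\hat f=F^\sharp$ and $f^2\,d\xi=F^2\,du$. The idea is that a primitive of this form continues to one side of $I$ in the variable $u$, and to the other side in the variable $\xi$.

\medskip
\textbf{Step 1} (\emph{A gluing principle}). Let $\Xi$ be continuous and bounded on $\{\operatorname{Im}\xi\leq0\}$ and analytic inside. Suppose that $\abs\Xi$ has period $1$ and that $\Xi(\pm\frac12)=0$. Suppose also that $\Xi|_I$, as a function of $u$, is the boundary value of a bounded analytic function on $\{\operatorname{Im}u>0\}$. Then $\Xi=0$.

Indeed, both extensions are bounded by $\max_I\abs\Xi$. If this maximum is positive, it is attained at an interior point of $I$. There $u$ is real analytic with $u'>0$, so by Morera's theorem the two extensions form one analytic function near that point. Its modulus has a local maximum, so it is constant. Then $\Xi$ is constant, and hence zero.

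\medskip
\textbf{Step 2} (\emph{Proof of} (a)). Since $F^2\in H^1$, we have $\int_If^2=0$, and the primitives of $F^2$ are bounded on the upper half-plane. By hypothesis, $f=\sum_{n\geq1}\hat f(r-n)e_{r-n}$. So $f^2$ has an expansion $\sum_{n\geq2}\alpha_ne_{2r-n}$, with $\sum\abs{\alpha_n}/n<\infty$ by Hardy's inequality. All the frequencies are negative, except when $r=1$ and $n=2$. In that case $\alpha_2=\int_If^2=0$, and we omit the term. Thus
\[
\Xi=\sum_n\frac{\alpha_n}{2\pi i(2r-n)}\,e_{2r-n}
\]
is a primitive of $f^2$ on $I$, and it is bounded and continuous on the closed lower half-plane.

We have $\Xi(\xi+1)=e^{4\pi ir}\Xi(\xi)$ and $\Xi(\frac12)=\Xi(-\frac12)$. So either $\Xi(\pm\frac12)=0$, or $\Xi$ is periodic and we can achieve this by subtracting a constant. By Step 1, $f=0$.

\medskip
\textbf{Step 3} (\emph{Proof of} (b)). By H\"older's inequality, $\tilde c\in L^{4/3}(0,1)$. So $F=F_1+F_2$, where $F_1\in H^2$, and $F_2$ is bounded on the upper half-plane and belongs to $L^4(\R)$. Since $p\asymp e^{-\abs u}$, it follows that $f\in L^1(I)$ and $\sqrt p\,f\in L^2(I)$.

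Let $z=e^{-2\pi i\xi}$, so that $\abs{1+z}\asymp p$. By hypothesis, $f$ belongs to $H^1$ of the disk in the variable $z$. Hence $(1+z)^{1/2}f\in H^2$, and $(1+z)f^2$ is an $H^1$ function with value $\hat f(0)^2$ at the origin. Consequently, for $U>0$,
\[
\int_I\frac{1+z}{1+e^{-U}+z}\,f^2\,d\xi=\frac{\hat f(0)^2}{1+e^{-U}}.
\]
The fraction in the integrand equals $\mathbf 1_{\{\abs u<U\}}+O(e^{-||u|-U|})$. Since $\abs F^2\in L^1+L^2$, Young's inequality shows that
\[
U\longmapsto\int_{-U}^UF^2\,du-\hat f(0)^2
\]
belongs to $L^2(0,\infty)$.

Define on the upper half-plane
\[
\Theta(u)=\int_0^uF^2-\frac i\pi\hat f(0)^2\log(u+i).
\]
Then $\Theta(u)=O(1+\abs u)$, and $\Theta(u)-\Theta(-u)$ is an odd function in $L^2(\R)$. It can be written as $\Theta_0(u)-\Theta_0(-u)$ with $\Theta_0\in H^2$. The difference $\Theta-\Theta_0$ has even boundary values, so it extends to an even entire function. This function is $O(1+\abs u+\abs{\operatorname{Im}u}^{-1/2})$, and hence $O(1+\abs u)$ by the mean value inequality. Being even, it is constant. Differentiating at $u=iy$, and using $\Theta_0'(iy)=O(y^{-3/2})$, we get
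\[
F(iy)^2=\frac{\hat f(0)^2}{\pi(y+1)}+O(y^{-3/2}).
\]
This is the first claim.

Now assume that $\hat f(0)=0$. Then $\Theta_0'=F^2\in L^1+L^2$, so $\Theta_0\in H^2$ is uniformly continuous on $\R$. Hence it tends to $0$ at $\pm\infty$ and is bounded on the upper half-plane. So $\Xi=\Theta_0(u)$ is continuous on $I$, vanishes at $\pm\frac12$, and has derivative $f^2$ in the interior. For $n\geq1$, an integration by parts gives
\[
2\pi in\int_I\Xi\,z^n\,d\xi=\int_I\big(z^n-(-1)^n\big)f^2\,d\xi=0,
\]
because $z^n-(-1)^n$ is divisible by $1+z$, and the $H^1$ function $(1+z)f^2$ vanishes at the origin. Thus $\Xi$ belongs to the disk algebra in the variable $z$. By Step 1, $\Xi=0$, and so $F=0$. \qed

\end{document}
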